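# When Can One Estimate the Distribution of an Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leeb and Pötscher showed that the distribution of a post-model-selection estimator cannot be estimated uniformly consistently, and traced this to the estimator's lack of regularity. We prove the converse. Consider a Gaussian model of arbitrary dimension, an interval of noise levels, and an arbitrary statistic subject to tightness and continuity conditions. Its sampling distribution can be estimated up to location if and only if the statistic is regular. One resampling scheme, which uses the statistic as a black box, succeeds whenever any method does. This covers uniformly asymptotically normal statistics, which therefore have consistent standard errors even if the parameter cannot be estimated and the bootstrap fails. For noise-stable statistics, asymptotic normality is also necessary. Parallel results hold for independent observations from an arbitrary distribution.

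*AMS Mathematics Subject Classification:* 62F40, 62G09, 62F12, 62E20.

## 1 Introduction and Overview

Standard errors and confidence intervals are usually derived from an estimate of a sampling distribution. Such an estimate need not exist. Leeb and Pötscher (2006, 2008) proved that, after model selection, no estimator of the distribution is uniformly consistent. Section 5 of the later paper isolates the cause: the distribution differs at parameter values that the data cannot tell apart, so the statistic is not regular. This leaves open whether non-regularity is the only cause, and what one should do in its absence.

In fixed dimension the answer is essentially known, since Beran (1997) linked regularity to consistency of the parametric bootstrap. Success of the bootstrap has also been tied to normality of the limit, by Mammen (1992) for linear statistics and by Fang and Santos (2019) for plug-in estimators.

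These results do not describe problems with many parameters. There the bootstrap fails even for asymptotically normal estimators (Bickel and Freedman (1983), El Karoui and Purdom (2018), Clarté et al. (2024)), and the small subsamples of Politis and Romano (1994) no longer resemble the full sample. The available repairs use the form of the statistic, as in Cattaneo, Jansson and Newey (2018), or smoothness and small noise, as in Koltchinskii and Zhilova (2021). There is also reason to doubt that regularity could suffice. Regularity compares two parameter values at a time, whereas high-dimensional lower bounds typically need mixtures (Ingster and Suslina (2003), Polyanskiy and Wu (2019)).

For concreteness, let $Y\sim N(\mu,\sigma^2I_d)$ with no restriction on $\mu$ or $d$, and let $T=T(Y)$ be a real statistic. Call the distribution of $T$ up to a shift its *shape*. We consider properties that hold uniformly in $\mu$, for each $\sigma$ in an open interval, however short. Under two conditions on the distributions of $T$, we show that

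$$\text{the shape is estimable}\iff T\text{ is regular}\iff\text{the estimator }\hat G\text{ of Section 2.2.1 is consistent}.$$

Asymptotic normality of $T$, with any mean and variance, implies these statements. It is equivalent to them if $T$ is stable under small changes of the noise. Leeb and Pötscher found this dichotomy for their testing procedure, whose distribution is estimable only when the limit is normal. For shapes, it thus holds for all stable statistics in all dimensions.

The implication from estimability to regularity is the argument of Leeb and Pötscher. To our knowledge, the reverse implication, the universal estimator, and the equivalence with normality are new at this level of generality.

Several ingredients have precedents:

- Resampling with a little added noise is due to Breiman (1992). Tian (2020) and Oliveira, Lei and Tibshirani (2021) use it to estimate prediction error at a slightly raised noise level.
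- Extrapolation of resampling output appears in Bickel and Yahav (1988) and Cook and Stefanski (1994).
- The expansions behind our extrapolation are those of Efron and Stein (1981) and Houdré and Kagan (1995).
- Lemma A.3 is a convolution theorem in the spirit of Hájek (1970). The principle behind it, that reversibility and independent innovations force normality, occurs for time series in Weiss (1975).

Section 2 treats the Gaussian model and Section 3 treats independent observations. Remarks follow in Section 4, the limits of the results are discussed in Section 5, and Section 6 concludes. Proofs are in the appendices.

We identify a law $F$ with its cdf and write $\varphi_F$ for its characteristic function. Put
$$D(F,F')=\inf_{c}\sup_x|F(x+c)-F'(x)|,\qquad \Delta(F)=\inf_{v>0}D(F,N(0,v)).$$

## 2 Results for the Gaussian Model

Let
$$Y=\mu+\sigma Z,\qquad Z\sim N(0,I_d),\quad \mu\in\mathbb R^d, \tag{1}$$
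where $d=d_n$ is an arbitrary sequence. The noise level $\sigma$ is known (but see Remark 4.1) and lies in an open interval $J\subset(0,\infty)$. Gaussian linear regression takes this form in an orthonormal basis of the column space of the design.

The statistic $T_n:\mathbb R^d\to\mathbb R$ is any measurable function, and may include any amount of model selection. It is the same function for all $\sigma\in J$, so tuning constants are held fixed when $\sigma$ varies.

### 2.1 The Distribution of the Statistic

For $\sigma>0$ let $G_{n,\mu,\sigma}$ be the cdf of $T_n(Y)$ under (1).

**Assumption 1.** For every $\sigma\in J$ and every sequence $\mu_n$ there are $c_n$ and $r_n>0$ such that the laws of $(T_n-c_n)/r_n$ are tight and have only continuous limit points.

**Assumption 2.** For every $\sigma\in J$, $\ \lim_{\tau\downarrow\sigma}\limsup_n\sup_\mu D(G_{n,\mu,\tau},G_{n,\mu,\sigma})=0$.

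The constants $c_n$ and $r_n$ need not be known. Each of the following four properties is required for every $\sigma\in J$.

The shape is *estimable* if some, possibly randomized, estimator $\tilde G_n$ satisfies
$$\sup_\mu P_{\mu,\sigma}\big(D(\tilde G_n,G_{n,\mu,\sigma})>\delta\big)\to0\qquad\text{for all }\delta>0. \tag{2}$$

The statistic is *regular* if
$$\sup_\mu\sup_{\|h\|\le1}D(G_{n,\mu+h,\sigma},G_{n,\mu,\sigma})\to0. \tag{3}$$
In regression, bounded $h$ corresponds to the usual local alternatives $\gamma/\sqrt n$.

It is *uniformly asymptotically normal* if $\sup_\mu\Delta(G_{n,\mu,\sigma})\to0$.

It is *stable* if, for all $\mu_n$ and $\delta>0$, with $Z'$ an independent copy of $Z$,
$$\lim_{\rho\uparrow1}\limsup_n P\Big(\big|T_n(\mu_n+\sigma Z)-T_n\big(\mu_n+\sigma(\rho Z+\sqrt{1-\rho^2}Z')\big)\big|>\delta r_n\Big)=0 .$$
This is noise stability in the sense of Benjamini, Kalai and Schramm (1999). It allows the discontinuities caused by model selection.

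### 2.2 Estimators of the Distribution

#### 2.2.1 A Universal Estimator

Fix $\epsilon\in(0,1/2)$ and an integer $K\ge2$. Put $\bar\sigma=\sigma/\sqrt{1-\epsilon}$ and, for $1\le j\le K$,
$$x_j=1-\frac{j\epsilon}K,\qquad \lambda_j=(1-x_j^2)\prod_{i\ne j}\frac{x_i(1-x_ix_j)}{x_i-x_j}. \tag{4}$$

*Step 1.* Draw $Y_j=Y+\bar\sigma\sqrt{x_j-x_K}\,Z_j$ with $Z_j\sim N(0,I_d)$ independent of $Y$. Let $\hat H_j$ be the conditional law of $T_n(Y_j+\bar\sigma\sqrt{1-x_j}\,Z')$ given $Y_j$, where $Z'$ is fresh standard normal noise.

*Step 2.* Let $1/\hat t$ be the distance between the $1/8$- and $7/8$-quantiles of $\hat H_K$, and set
$$\hat w=\max\Big\{0,\ \frac2{\hat t^{\,2}}\sum_{j=1}^K\lambda_j\log\Big|\frac{\varphi_{\hat H_K}(\hat t)}{\varphi_{\hat H_j}(\hat t)}\Big|\Big\}.$$
Set $\hat w=0$ if this expression is undefined.

*Step 3.* Put $\hat G_n^{\epsilon,K}=\hat H_K*N(0,\hat w)$.

The same total amount of noise is added for every $j$. Only the part that is held fixed varies. Step 2 records how the spread of $\hat H_j$ grows as less noise is held fixed, and extrapolates to the case where not even the noise in $Y$ is held fixed. The construction is equivariant under increasing affine transformations of $T_n$.

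#### 2.2.2 Possibility and Impossibility Results

**Theorem 2.1.** *Under Assumptions 1 and 2 the following are equivalent.*

*(a) The shape is estimable.*

*(b) $T_n$ is regular.*

*(c) For every $\sigma\in J$, the estimator $\hat G_n^{\epsilon,K}$ with $\epsilon=1/l_n$ and $K=l_n^2$ satisfies (2) whenever the integers $l_n$ tend to infinity sufficiently slowly.*

*Under Assumption 1 alone, (a) implies (b), and (b) implies that for all fixed $\epsilon$ and $K$ with $\bar\sigma\in J$,*
$$\sup_\mu P_{\mu,\sigma}\big(D(\hat G_n^{\epsilon,K},G_{n,\mu,\bar\sigma})>3e^{-K\epsilon/2}\big)\to0. \tag{5}$$

Assumption 2 thus serves only to pass from $\bar\sigma$ to $\sigma$. The next result identifies the statistics to which the theorem gives a positive answer.

**Theorem 2.2.** *(a) If $T_n$ is uniformly asymptotically normal, then (5) holds without any further assumption. If Assumption 2 also holds, so do (a)–(c) of Theorem 2.1.*

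*(b) Let $T_n$ be stable and satisfy Assumption 1, where "continuous" may be weakened to "non-degenerate". If the shape is estimable, or if $T_n$ is regular, then $T_n$ is uniformly asymptotically normal.*

Part (a) needs no formula for the asymptotic variance, no moments, and no smoothness of $T_n$. In that situation Assumption 2 says only that the logarithm of the asymptotic variance depends continuously on $\sigma$ from the right, uniformly in $\mu$. The rescaled interquartile range of $\hat G_n$ is then a standard error whose ratio to the asymptotic standard deviation tends to one.

**Example 1** *(A predictor after selection among many regressors).* In an orthonormal design, AIC with a fixed nominal variance retains the regressors with $|Y_j|>c$. A post-model-selection predictor then has the form
$$T_n=\sum_ja_j\eta(Y_j),\qquad \eta(y)=y\,\mathbf 1(|y|>c),\quad\|a\|=1 .$$
The variance $v(m,\sigma)$ of $\eta(m+\sigma Z_1)$ is bounded away from zero and continuous in $\sigma$, uniformly in $m$. All central moments are bounded because $|\eta(y)-y|\le c$. Summing second moments over the coordinates shows that $T_n$ is stable with $r_n=1$.

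If $\max_j|a_j|\to0$, the Berry–Esseen theorem gives uniform normality and Assumption 2. Otherwise some limit law at $\mu=0$ has a non-normal convolution factor, and is non-normal by Cramér's theorem. Hence *the shape is estimable if and only if $\max_j|a_j|\to0$.*

The parametric bootstrap fails even in the favorable case. At $\mu=0$ and $\sigma=1$ its variance tends to $E\,v(Z_1,1)$, and the Efron–Stein inequality gives
$$E\,v(Z_1,1)\ge\tfrac12\operatorname{Var}\eta(\sqrt2Z_1)=E\,Z_1^2\mathbf 1(|Z_1|>c/\sqrt2)>v(0,1).$$

**Example 2** *(Smooth statistics).* Suppose that $T_n$ has a bounded gradient and a variance bounded away from zero, and that its Hessian tends to zero uniformly in operator norm. By the second-order Poincaré inequality (Chatterjee (2009, Theorem 2.2)), $T_n$ is uniformly asymptotically normal. So (5) holds, although $T_n$ need have no additive structure.

## 3 Extension to Independent Observations

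Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Both $P$ and the sample space may depend on $n$ in any way. Fix $\epsilon\in(0,1/2)$. Let $T$ be a measurable function of $m=\lfloor(1-2\epsilon)n\rfloor$ observations, with cdf $G_n$. We impose the analogue of Assumption 1: the laws of $(T-c_n)/r_n$ are tight and have only continuous limit points. Call $T$ *stable* if the condition of Section 2.1 holds when each observation is independently redrawn with probability $1-\rho$.

The estimator changes only in its first step.

*Step 1′.* Mark each of $X_1,\dots,X_m$ independently with probability $2(1-x_j)$. Give the marked observations distinct partners among $X_{m+1},\dots,X_n$. Let $\hat H_j$ be the law of $T$ when a fair coin decides, for each marked observation, whether its partner replaces it.

There are enough partners with probability tending to one. On the remaining event $\hat H_j$ is arbitrary.

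Local alternatives are replaced by small contaminations at typical points. For $u\in[0,1/2]$ draw independent pairs $(\xi_i,\xi_i')$, $i\le m$. Here $\xi_i\sim P$, and $\xi_i'$ is an independent draw from $P$ with probability $2u$ and equals $\xi_i$ otherwise. Given these pairs, let $G_{n,u,\rho}$ be the cdf of $T$ for independent observations with laws
$$(1-\rho)P+\tfrac\rho2(\delta_{\xi_i}+\delta_{\xi_i'}),\qquad i\le m. \tag{6}$$
Fix $\rho_0\in(0,1)$, however small. Consider two conditions, each required for all $u\in[0,1/2]$ and $\rho\in(0,\rho_0)$.

**(E)** Some estimator $\tilde G_n$ based on a sample from (6) satisfies $D(\tilde G_n,G_{n,u,\rho})\to0$ in probability. It may be randomized and may depend on $P$, $u$ and $\rho$.

**(N)** $\Delta(G_{n,u,\rho})\to0$ in probability.

Condition (E) holds if any method is uniformly consistent over independent observations whose laws lie in a contamination neighborhood of $P$.

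**Theorem 3.1.** *(a) (N) implies (E).*

*(b) (E) implies that $P\big(D(\hat G_n^{\epsilon,K},G_n)>3e^{-K\epsilon/2}\big)\to0$ for every $K$.*

*(c) If $T$ is stable, (E) implies (N) and $\Delta(G_n)\to0$.*

Thus, if (E) can be met with knowledge of $P$, the shape can be estimated without it. Suppose the statistic is defined at all sample sizes, the conditions hold for all small $\epsilon$, and the shape is continuous in the relative sample size in the sense of Assumption 2. The diagonal argument in the proof of Theorem 2.1 then gives a consistent estimator at sample size $n$.

## 4 Remarks and Extensions

**Remark 4.1.** Suppose the added variance $\tau^2=\epsilon\bar\sigma^2$ is chosen first. Step 1 then uses only the variances $\tau^2(1-j/K)$ and $\tau^2j/K$. The noise level enters only through the weights (4), and does so continuously. Hence (5) remains true when the weights are computed from a uniformly consistent estimator of $\sigma$, for example from regression residuals.

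**Remark 4.2.** The proof that (a) implies (b) in Theorem 2.1 also applies to estimators based on a fixed number of independent copies of $Y$. Under Assumptions 1 and 2, a shape that can be estimated from any fixed number of replications can therefore be estimated from one.

**Remark 4.3.** Uniformity in $\mu$ can be traded for a joint central limit theorem. Along a sequence $\mu_n$, let $Y^{(1)},Y^{(2)},\dots$ be jointly Gaussian with law $N(\mu_n,\bar\sigma^2I_d)$ and cross-covariances $\rho^2\bar\sigma^2I_d$. Suppose that for all small $\rho$, any finite number of the standardized $T_n(Y^{(i)})$ are jointly asymptotically normal with non-degenerate marginals. The directing measure of an exchangeable Gaussian sequence is normal, so Lemma A.4 applies and (5) holds along $\mu_n$. This covers restricted parameter spaces such as sparse ones. In the same way, (N) follows from joint asymptotic normality of $T$ on overlapping samples from $P$.

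## 5 On the Scope of the Results

The proof has three steps. First, holding a small part of the noise fixed amounts to moving $\mu$ at random while lowering $\sigma$. By the Poincaré inequality, regularity makes the resulting shape non-random. Second, this property extends by analytic continuation to the case where almost all of the noise is held fixed, which is the case resampling can reach. Third, what resampling misses is a normal factor whose variance is a bounded power series in the fraction held fixed.

*An interval of noise levels is needed.* Let $d\to\infty$ and $T_n=\big|\|Y\|^2-d\big|$. At $\sigma=1$ its law is uniformly close to that of $|N(\|\mu\|^2,2d+4\|\mu\|^2)|$, which gives (3) at this one level. But the shapes at $\mu=0$ and at $\|\mu\|^2=\sqrt d$ differ, and the uniform mixture over that sphere is contiguous to $P_{0,1}$. So (2) fails at $\sigma=1$.

*Stability is needed in Theorem 2.2(b).* Add to $Y_1$ the fractional part of $nY_2$. For every $\mu$, the limiting shape is the same convolution of a normal and a uniform law.

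*The location is a separate matter.* It is governed by the next result, in which $G^\circ_{n,\mu,\sigma}$ is the cdf of $T_n-a'\mu$ for a unit vector $a=a_n$. This is the cdf studied by Leeb and Pötscher (2008). By their argument, it can be estimated uniformly consistently in supremum distance only if
$$\sup_\mu\sup_{\|h\|\le1}\|G^\circ_{n,\mu+h,\sigma}-G^\circ_{n,\mu,\sigma}\|_\infty\to0. \tag{7}$$

**Proposition 5.1.** *Suppose that for every $\sigma\in J$, (7) holds and $T_n$ is tight after centering along every sequence $\mu_n$.*

*(a) If $\bar\sigma\in J$, then $G^\circ_{n,Y,\bar\sigma\sqrt\epsilon}*N(0,\sigma^2)$ is uniformly consistent for $G^\circ_{n,\mu,\bar\sigma}$ in supremum distance.*

*(b) If $T_n$ is stable with $r_n=1$, then along every sequence $\mu_n$ the difference $T_n-a'Y$ equals a constant plus $o_P(1)$.*

So, under tightness, a stable selection procedure with an estimable $G^\circ$ must reproduce least squares in the full model up to a shift. In Example 1 with $\max_j|a_j|\to0$, the shape is estimable and the bias is not.

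Finally, these are possibility theorems. The weights (4) are very large, we give no rate of convergence, and how slowly $l_n$ must grow depends on the statistic. We do not propose $\hat G_n$ as a practical method in its present form.

## 6 Conclusions

Under Assumptions 1 and 2, the mechanism found by Leeb and Pötscher accounts for every failure to estimate the shape of a sampling distribution in the Gaussian model. Failures of the bootstrap are therefore of two kinds. If the statistic is not regular, no method can succeed. If it is regular, extrapolated resampling succeeds, whatever the dimension. For stable statistics the second case is exactly that of uniform asymptotic normality.

## A Auxiliary Lemmas

Both models are covered by one framework, in which the index $n$ is mostly suppressed. Let $(\Omega,\pi)$ be a probability space with an orthogonal decomposition $f=\sum_{k\ge0}f_k$ of real $L^2(\pi)$, where $f_0=Ef$. Suppose that
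$$U_\rho f=\sum_k\rho^kf_k,\qquad0\le\rho\le1,$$
is given by a Markov kernel. If $X\sim\pi$ and $X'\sim U_\rho(X,\cdot)$, self-adjointness makes $(X,X')$ exchangeable.

Let $H$ be a Markov kernel from $\Omega$ to $\mathbb R$, and regard $H_\rho=U_\rho H$ as a random law. Its mean $G_n$ does not depend on $\rho$. **We assume that $G_n\to G$ weakly**, and write $\varphi=\varphi_G$. The random laws $H_\rho$ are then tight. A *limit* of $H_\rho$ means a limit in distribution along a subsequence.

Put $F_t(\rho)=\varphi_{H_\rho}(t)=U_\rho F_t(1)$. With a prime denoting the derivative in $\rho$,
$$|F_t|\le1,\qquad\|F_t(\rho)-\varphi_{G_n}(t)\|_2\le\rho,\qquad\|F_t'(\rho)\|_2\le(1-\rho)^{-1}. \tag{8}$$

An *invariant* is a functional $\Psi(F)=\prod_{i=1}^k\varphi_F(t_i)$ with $\sum_it_i=0$. Invariants are bounded, weakly continuous, and unchanged by shifts. They determine $F$ up to a shift. Indeed, for i.i.d. $\zeta_i\sim F$ they determine the law of $(\zeta_i-\zeta_1)_{i\ge2}$, whose empirical distribution converges to a translate of $F$. By continuity, rational $t_i$ suffice. Integration by parts gives, for every $M>0$,
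$$|\Psi(F)-\Psi(\tilde F)|\le2k\,F(\{|x|\ge M\})+D(F,\tilde F)\sum_i(4+2M|t_i|). \tag{9}$$

Call $\rho$ *rigid* if $\operatorname{Var}\Psi(H_\rho)\to0$ for every invariant. Equivalently, every limit of $H_\rho$ is a random translate of a non-random law.

**Lemma A.1.** *If all $\rho$ in a non-empty open subinterval of $(0,1)$ are rigid, then all $\rho\in(0,1)$ are rigid. Moreover, the variances of $\Psi(H_\rho)$ and of its derivative in $\rho$ tend to zero locally uniformly on $(0,1)$.*

**Proof.** We use the following theorem (Stein (1970, Chapter III); see also Liskevich and Perelmuter (1995)). For $2\le p<\infty$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^p$ on the sector $|\arg z|<\pi/p$.

Apply it to $U_{e^{-z}}$ with $p=2k$. By Hölder's inequality, $\prod_iU_{e^{-z}}F_{t_i}(1)$ is a holomorphic $L^2$-valued function of norm at most one. So is its centered version $h_n(z)$.

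For any unit vectors $e_n$, the scalar functions $\langle h_n(z),e_n\rangle$ are bounded by one and tend to zero on a real segment. By Vitali's theorem, they and their derivatives tend to zero locally uniformly in the sector. Now choose $e_n$ to attain the norm of $h_n$, or of its derivative, at the point of a given compact set where that norm is largest. $\Box$

The next lemma concerns the classical functional equation from the Kac–Bernstein characterization of the normal law.

**Lemma A.2.** *If a characteristic function satisfies $\psi(2t)=\psi(t)^3\psi(-t)$ near zero, its law is normal, possibly degenerate.*

**Proof.** Write $\log\psi=p+iq$ near zero. Then $p(2t)=4p(t)$ and $q(2t)=2q(t)$. So $p(t)/t^2$ is bounded near zero, and the law has a finite variance. Hence $p(t)/t^2$ and $q(t)/t$ have limits at zero. Being invariant under halving of $t$, they are constant. Thus $\psi$ agrees with a normal characteristic function near zero, and therefore everywhere. $\Box$

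**Lemma A.3.** *Suppose that all $\rho\in(0,1)$ are rigid. Along a subsequence there is a series $w(x)=\sum_{k\ge1}w_kx^k$, with $w_k\ge0$ and $w(1)<\infty$, such that:*

*(i) for $0\le x\le1$, $\varphi(t)e^{w(x)t^2/2}$ is the characteristic function of a law $L(x)$;*

*(ii) for $0<\rho<1$, every limit of $H_\rho$ is a random translate of $L(\rho^2)$.*

*If $G$ is continuous, so is $L(x)$ for $x<1$.*

**Proof.** Choose a subsequence along which $\|(F_t(1))_k\|_2^2$ converges, to $\alpha_k(t)$ say, for all $k$ and all rational $t$. Then
$$E|F_t(\rho)|^2\to\sum_k\alpha_k(t)\rho^{2k},\qquad\alpha_0(t)=|\varphi(t)|^2. \tag{10}$$

*A conserved quantity.* Fix $t$ with $\varphi(t)\neq0$, and put
$$A=F_tF_{-t},\qquad B=F_{2t}F_{-t}^2,\qquad W=F_{2t}'F_{-t}-F_{2t}F_{-t}' .$$
Direct expansion gives
$$F_t\,(AB'-3A'B)=A^2W-3AB\,F_t'. \tag{11}$$
We have $EF_t'=0$. We also have $EW=0$, because $E[(U_\rho f)'\,U_\rho g]=\sum_kk\rho^{2k-1}E[f_kg_k]$ is symmetric in $f$ and $g$.

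Let $a_n=EA$ and $b_n=EB$. By Lemma A.1, each of $A,B,A',B'$ differs from its mean by $o(1)$ in $L^2$. Taking expectations in (11) and using (8) yields
$$\varphi_{G_n}(t)\,(a_nb_n'-3a_n'b_n)\to0$$
locally uniformly on $(0,1)$. Since $a_n\ge|\varphi_{G_n}(t)|^2$, the derivative of $b_n/a_n^3$ tends to zero locally uniformly. By (8), these functions are equicontinuous at $\rho=0$ for large $n$. Hence
$$\frac{b_n(\rho)}{a_n(\rho)^3}\to\frac{\varphi(2t)\varphi(-t)^2}{|\varphi(t)|^6},\qquad0<\rho<1. \tag{12}$$

*The normal factor.* Fix $\rho$ and a limit of $H_\rho$. This limit is a non-random law $\bar H$ shifted by a random amount, whose characteristic function we call $\psi$. Taking means gives $\varphi=\varphi_{\bar H}\psi$. Along the subsequence in question, the left side of (12) tends to $\varphi_{\bar H}(2t)\varphi_{\bar H}(-t)^2/|\varphi_{\bar H}(t)|^6$. For small $t$ we can cancel this factor and obtain $\psi(2t)\psi(-t)^2=|\psi(t)|^6$.

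By Lemma A.2 the shift is normal, with variance $v$ say. So $\varphi(t)e^{vt^2/2}$ is the characteristic function of a translate of $\bar H$, and the limit in (10) equals $|\varphi(t)|^2e^{vt^2}$. In particular $v$ does not depend on the chosen limit. Call it $w(\rho^2)$, and put $w(0)=0$. This proves (ii), and (i) for $x<1$.

*The power series.* The function $w$ is bounded, since $|\varphi(t)|^2e^{w(x)t^2}\le1$. By (10), for small rational $t\ne0$ the function $(e^{t^2w(x)}-1)/t^2$ is a power series in $x$ with nonnegative coefficients and no constant term. The sums of these coefficients stay bounded as $t\to0$. Letting $t\to0$ along a sequence on which all coefficients converge gives the stated form of $w$. Lévy's continuity theorem gives (i) for $x=1$.

Finally, $L(x)=L(1)*N(0,w(1)-w(x))$. For $x<1$ the normal factor is non-degenerate unless $w\equiv0$, in which case $L(x)=G$. $\Box$

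**Lemma A.4.** *Suppose that for all $\rho$ in an open interval $I\subset(0,1)$, every limit of $H_\rho$ is almost surely normal, possibly degenerate. Then all $\rho\in I$ are rigid.*

**Proof.** Fix $\rho\in I$ and $r<1$ with $r\rho\in I$. Let $X\sim\pi$ and $X'\sim U_r(X,\cdot)$. Then $E[H_\rho(X')\mid X]=H_{r\rho}(X)$.

Any joint limit of $(H_\rho(X'),H_{r\rho}(X))$ has the form $(N(g_1,v_1),N(g_0,v_0))$. Testing against bounded continuous functions shows that the conditional mean of the first law, given the second, is the second. Comparing moment generating functions gives
$$E\exp\{\theta(g_1-g_0)+\theta^2(v_1-v_0)/2\}=1\qquad\text{for all real }\theta .$$
Letting $\theta\to\infty$, Fatou's lemma shows that $v_1\le v_0$ almost surely. With $A_\rho=|F_1(\rho)|^2$, it follows that $(A_{r\rho}(X)-A_\rho(X'))_+\to0$ in $L^2$.

By (8), $\|A_\rho-A_{r\rho}\|_2\le2(1-r)/(1-\rho)$. The orthogonal decomposition and exchangeability now give
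$$2(1-r)\operatorname{Var}A_\rho\le E(A_\rho(X)-A_\rho(X'))^2=2E(A_\rho(X)-A_\rho(X'))_+^2\le\frac{8(1-r)^2}{(1-\rho)^2}+o(1).$$
Let $n\to\infty$ and then $r\uparrow1$. We get $\operatorname{Var}A_\rho\to0$. So every limit of $H_\rho$ is normal with a non-random variance. $\Box$

**Lemma A.5.** *Let $G$ be continuous, and let $w$ and $L$ be as in Lemma A.3. Suppose that for each $j$ the random laws $\hat H_j$ are tight and all their limits are translates of $L(x_j)$. Then Steps 2 and 3 give*
$$D(\hat G_n^{\epsilon,K},G_n)\le2e^{-K\epsilon/2}+o_P(1).$$

**Proof.** Since $L(x_K)$ is continuous, $\hat t$ is bounded away from zero and infinity in probability. An interval of length $1/\hat t$ has $\hat H_K$-mass at least $3/4$, so
$$|\varphi_{\hat H_K}(\hat t)|\ge\tfrac34\cos\tfrac12-\tfrac14>0.4 .$$
Also $|\varphi_{\hat H_j}(t)|\to|\varphi(t)|e^{w(x_j)t^2/2}$ in probability, uniformly on compact sets. Hence $\hat w$ converges in probability to
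$$\tilde w=\max\Big\{0,\sum_j\lambda_jq(x_j)\Big\},\qquad q(z)=w(x_K)-w(z).$$

The function $q$ is holomorphic in the unit disc, continuous on its closure, and bounded there by $2w(1)$. The Blaschke product $\beta(z)=\prod_i(x_i-z)/(1-x_iz)$ has modulus one on the unit circle. By the residue theorem and (4),
$$q(0)-\sum_j\lambda_jq(x_j)=\frac1{2\pi i}\oint_{|z|=1}\frac{q(z)\beta(0)}{z\beta(z)}\,dz .$$
As $q(0)=w(x_K)$ and $\beta(0)=\prod_jx_j\le e^{-K\epsilon/2}$, we get $|\tilde w-w(x_K)|\le2w(1)e^{-K\epsilon/2}$.

Every limit of $\hat G_n^{\epsilon,K}$ is a translate of the continuous law $L(1)*N(0,w(1)-w(x_K)+\tilde w)$, while $G=L(1)*N(0,w(1))$. If $w(1)=0$, these coincide. Otherwise use that the cdfs of $N(0,1)$ and $N(0,1+\delta)$ differ by at most $|\delta|$. Since weak convergence to a continuous cdf is uniform, the claim follows. $\Box$

## B Proofs for Section 2

It suffices to prove uniform statements along a further subsequence of any subsequence of any sequence $\mu_n$. Fix such a sequence and a level $s\in J$. By affine equivariance we may take $c_n=0$ and $r_n=1$, and assume $G_{n,\mu_n,s}\to G$ weakly.

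In Appendix A take $\pi=N(\mu_n,s^2I_d)$, the Hermite decomposition, and $H(x)=\delta_{T_n(x)}$. By Mehler's formula,
$$H_\rho=G_{n,\nu,\tau},\qquad\nu=\mu_n+\rho(X-\mu_n),\quad\tau=s\sqrt{1-\rho^2}. \tag{13}$$
For all small $\rho$ we have $\tau\in J$.

**Lemma B.1.** *If $T_n$ is regular, all $\rho\in(0,1)$ are rigid.*

**Proof.** Let $\tau\in J$, and let $f(\nu)$ be the real or imaginary part of $\Psi(G_{n,\nu,\tau})$. Then $f(\nu)$ is the expectation of a function, bounded by one, of $k$ independent $N(\nu,\tau^2I_d)$ vectors. Differentiating the density shows that its first and second derivatives in any unit direction are at most $\sqrt k/\tau$ and $2k/\tau^2$ in modulus. Therefore, for $0<\delta\le1$,
$$\|\nabla f(\nu)\|\le\delta^{-1}\sup_{\|h\|\le1}|f(\nu+h)-f(\nu)|+k\delta/\tau^2 .$$
For the random $\nu$ of (13), the supremum tends to zero in probability, by (3), (9) and tightness of $H_\rho$. As the gradient is bounded, $E\|\nabla f(\nu)\|^2\to0$. The Gaussian Poincaré inequality gives
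$$\operatorname{Var}f(\nu)\le\rho^2s^2E\|\nabla f(\nu)\|^2\to0 .$$
So all small $\rho$ are rigid, and Lemma A.1 applies. $\Box$

**Proof of Theorem 2.1.** Assume (a), and let $\|h_n\|\le1$. By contiguity, $D(\tilde G_n,G_{n,\mu_n,\sigma})\to0$ in probability also under $P_{\mu_n+h_n,\sigma}$. Together with (2) at $\mu_n+h_n$, the triangle inequality gives (b).

Assume (b), and take $s=\bar\sigma$. Since $Y_j\sim N(\mu_n,x_j\bar\sigma^2I_d)$, the random law $\hat H_j$ is distributed as $H_{\sqrt{x_j}}$. Lemmas B.1, A.3 and A.5 give (5).

Write $\hat G_n^{(l)}$ for the estimator with $\epsilon=1/l$ and $K=l^2$. By (5) and Assumption 2, there are $\delta_l\to0$ and strictly increasing integers $n_l$ such that, for large $l$ and all $n\ge n_l$,
$$\sup_\mu P_{\mu,\sigma}\big(D(\hat G_n^{(l)},G_{n,\mu,\sigma})>\delta_l\big)\le1/l .$$
So (c) holds for all $l_n\to\infty$ with $n_{l_n}\le n$ eventually. Clearly (c) implies (a). $\Box$

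**Proof of Theorem 2.2.** (a) Uniform normality implies Assumption 1. Take $s=\bar\sigma$. By (13), all limits of $H_\rho$ are normal for small $\rho$. Lemmas A.4 and A.1 show that all $\rho$ are rigid. The preceding proof now gives (5) and, under Assumption 2, statement (c) of Theorem 2.1.

(b) Estimability implies regularity as above. Take $s=\sigma$. Lemmas B.1 and A.3 apply, since continuity of $G$ is not needed for (i) and (ii). With $X'\sim U_{\rho^2}(X,\cdot)$,
$$E\,e^{it(T_n(X)-T_n(X'))}=E|F_t(\rho)|^2\to|\varphi_{L(\rho^2)}(t)|^2. \tag{14}$$
Let $\rho\uparrow1$. Stability gives $|\varphi_{L(1)}|\equiv1$, so $L(1)$ is a point mass and $G$ is normal. As $G$ is non-degenerate, $\Delta(G_{n,\mu_n,\sigma})\to0$. $\Box$

## C Proofs for Sections 3 and 5

**Proof of Theorem 3.1.** Standardize $T$ and argue along subsequences with $G_n\to G$. For given $u$, let $\Omega$ be the space of the $m$ pairs $(\xi_i,\xi_i')$, with the Hoeffding decomposition. Then $U_\rho$ keeps each pair with probability $\rho$ and redraws it otherwise. Let $H$ be the law of $T$ when a fair coin selects one member of each pair. Then $H_\rho=G_{n,u,\rho}$.

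(a) Under (N), Lemmas A.4, A.1 and A.3 show that for $\rho<\rho_0$ every limit of $H_\rho$ is normal with a positive non-random variance. So (E) holds with $\tilde G_n=N(0,-\log E|F_1(\rho)|^2)$.

(b) Let $\omega\sim\pi$ and $\omega'\sim U_\rho(\omega,\cdot)$. Applying the coins to $\omega'$ produces a sample from (6). Thus $\tilde G_n$ is a randomized function of $\omega'$, and
$$\operatorname{Var}E[\Psi(\tilde G_n)\mid\omega]\le\rho^2\operatorname{Var}\Psi(\tilde G_n).$$
By (E) and (9), $\Psi(\tilde G_n)-\Psi(H_\rho(\omega))\to0$ in $L^2$. Hence $\operatorname{Var}\Psi(H_\rho)\le\rho^2\operatorname{Var}\Psi(H_\rho)+o(1)$. So all $\rho<\rho_0$ are rigid, and by Lemma A.1 so are all $\rho<1$.

Apply Lemma A.3 for $u=0$, obtaining $w$ and $L$, and then for each $u=1-x_j$. For centered $h$, the variable $\frac12(h(\xi_i)+h(\xi_i'))$ is centered and has squared norm $(1-u)\|h\|_2^2$. Taking tensor products gives
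$$\|(F_t(1))_k\|_2^2=(1-u)^k\|(e^{itT})_k\|_2^2. \tag{15}$$
By (10), the series belonging to $u$ is therefore $w((1-u)x)$. So $\Psi(H_\rho)\to\Psi(L((1-u)\rho^2))$ in $L^2$.

For $u>0$, (15) also gives
$$\|F_t(1)-F_t(\rho)\|_2\le\sup_k(1-u)^{k/2}(1-\rho^k),$$
which tends to zero as $\rho\uparrow1$, uniformly in $n$. Thus $\Psi(H_1)\to\Psi(L(1-u))$, and every limit of $H_1$ is a translate of $L(1-u)$. For $u=1-x_j$, the law $\hat H_j$ of Step 1′ can be coupled to equal $H_1$ with probability tending to one. Lemma A.5 gives the claim.

(c) Relation (14), for $u=0$, shows that $L(1)$ is a point mass. So $L(x)$ is a non-degenerate normal law for every $x<1$. These laws include $G=L(0)$ and, by the argument in (b), all limits of $G_{n,u,\rho}$ up to translation. $\Box$

**Proof of Proposition 5.1.** Use the setting of Appendix B, centering $T_n$ without rescaling it. Put $\zeta=a'(X-\mu_n)$, and let $H^\circ_\rho$ be $H_\rho$ shifted by $-\rho\zeta$. Up to a non-random shift, $H_\rho^\circ$ equals $G^\circ_{n,\nu,\tau}$. Its characteristic function is $e^{-it\rho\zeta}F_t(\rho)$.

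The proof of Lemma B.1, with (7) in place of (3) and derivative bounds that now also depend on $t$, shows that the variance of this function tends to zero for small $\rho$. The factor $e^{-it\rho\zeta}$ is holomorphic and bounded in $L^4$ for complex $|\rho|<1$. So the proof of Lemma A.1 extends the conclusion to all $\rho\in(0,1)$.

Every limit $\bar H$ of $H^\circ_\rho$ is thus non-random, and $G=\bar H*N(0,\rho^2s^2)$. Taking $s=\bar\sigma$ and $\rho^2=1-\epsilon$ proves (a).

For (b), take $s=\sigma$. By stability, $\limsup_n\|e^{-it\rho\zeta}F_t(\rho)-e^{it(T_n-\zeta)}\|_2\to0$ as $\rho\uparrow1$. Hence $\operatorname{Var}e^{it(T_n-\zeta)}\to0$ for every $t$, so $T_n-\zeta$ is asymptotically constant. $\Box$

## References

Benjamini, I., Kalai, G. & O. Schramm (1999): Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90, 5–43.

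Beran, R. (1997): Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics* 49, 1–24.

Bickel, P. J. & D. A. Freedman (1983): Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*, 28–48. Wadsworth.

Bickel, P. J. & J. A. Yahav (1988): Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association* 83, 387–393.

Breiman, L. (1992): The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *Journal of the American Statistical Association* 87, 738–754.

Cattaneo, M. D., Jansson, M. & W. K. Newey (2018): Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350–1361.

Chatterjee, S. (2009): Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143, 1–40.

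Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. & L. Zdeborová (2024): Analysis of bootstrap and subsampling in high-dimensional regularized regression. *Conference on Uncertainty in Artificial Intelligence*.

Cook, J. R. & L. A. Stefanski (1994): Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89, 1314–1328.

Efron, B. & C. Stein (1981): The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

El Karoui, N. & E. Purdom (2018): Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research* 19(5), 1–66.

Fang, Z. & A. Santos (2019): Inference on directionally differentiable functions. *Review of Economic Studies* 86, 377–412.

Hájek, J. (1970): A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 14, 323–330.

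Ingster, Yu. I. & I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Koltchinskii, V. & M. Zhilova (2021): Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57, 351–386.

Leeb, H. & B. M. Pötscher (2006): Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34, 2554–2591.

Leeb, H. & B. M. Pötscher (2008): Can one estimate the unconditional distribution of post-model-selection estimators? *Econometric Theory* 24, 338–376. arXiv:0704.1584.

Liskevich, V. A. & M. A. Perelmuter (1995): Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society* 123, 1097–1104.

Mammen, E. (1992): Bootstrap, wild bootstrap, and asymptotic normality. *Probability Theory and Related Fields* 93, 439–455.

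Oliveira, N. L., Lei, J. & R. J. Tibshirani (2021): Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Politis, D. N. & J. P. Romano (1994): Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* 22, 2031–2050.

Polyanskiy, Y. & Y. Wu (2019): Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stein, E. M. (1970): *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Tian, X. (2020): Prediction error after model search. *Annals of Statistics* 48, 763–784.

Weiss, G. (1975): Time-reversibility of linear stochastic processes. *Journal of Applied Probability* 12, 831–836.
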